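# UNIFORMLY EFFICIENT IMPORTANCE SAMPLING FOR LATENT DIRICHLET ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Latent Dirichlet Allocation (LDA) model with $K$ topics is scored by the likelihood it gives to a held-out document of $n$ words. The Dirichlet importance samplers analyzed for this task reduce variance by a fixed power of $n$, under regularity conditions. We construct two unbiased estimators whose guarantees hold for every document and topic matrix. For fixed $K$, the first reduces variance by any prescribed power of $n$ at polylogarithmic cost. The second has relative variance at most $C^K$ for an absolute constant $C$. With Dirichlet parameters between $K^{-O(1)}$ and $K^{O(1)}$, it gives an approximation scheme of cost $2^{O(K\log\log K)}n^{o(1)}$ times a polynomial in the vocabulary size. Under a standard complexity hypothesis, a cost of $2^{\Omega(K)}$ is necessary.

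## 1 INTRODUCTION

LDA (Blei et al. 2003) represents a document as a random mixture of topics. Fitted models are compared through the likelihood of new documents, which is an integral against a Dirichlet prior (Wallach et al. 2009). For long documents the integrand is sharply peaked. When the Dirichlet parameters are below one, as is usual, its mass can also lie at many different distances from the faces of the simplex.

Glasserman and Lee (2025) center a Dirichlet proposal at the likelihood maximizer. For an interior maximizer and a topic matrix of full rank, their main theorem gives a variance ratio of order $n^{-(K-1)/4}$ against plain Monte Carlo. Lee (2026) improves this to $n^{-t(K-1)/2}$ for any $t<1$, and treats boundary maximizers under strict complementarity. In both papers the relative error of the importance sampler still diverges. For a nondegenerate interior mode, Laplace-based methods give vanishing error (Goodman et al. 2016; Schillings et al. 2020) and approximations of any fixed order (Bilodeau et al. 2021; Katsevich and Katsevich 2026), with constants that depend on the integrand. For arbitrary topics, exact evaluation takes $n^{O(K)}$ operations by polynomial expansion, or $O(3^n+K2^n)$ operations (Maennel 2020). Sontag and Roy (2011) show that approximate inference takes polynomial time for Dirichlet parameters above one and is NP-hard for extremely small ones.

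We remove all conditions on the maximizer and the rank, remove the bias, and obtain bounds at every $n$. Theorem 1 replaces the polynomial variance ratio by a superpolynomial one. Theorem 2 controls the dependence on $K$. It rests on a structural result: the many scales at which a sparse posterior can place its mass fall into a small number of families, and within each family the mass follows an explicit formula. We know of no earlier guarantee of either kind for arbitrary topics and sparse priors.

## 2 EVALUATION METRIC

Let $\phi_1,\dots,\phi_K$, $K\ge2$, be distributions on a vocabulary of size $V$. A document $w=(w_1,\dots,w_n)$ has word counts $n_v$ and frequencies $p_v=n_v/n$. Its likelihood is

$$Z=\mathbb E_{\theta\sim\mathrm{Dir}_\alpha}\big[e^{nH(\theta)}\big],\qquad H(\theta)=\sum_{v:\,p_v>0}p_v\log\sum_k\theta_k\phi_k(v).\tag{1}$$

We assume only that $Z>0$, that is, each observed word is possible under some topic. One replication of plain Monte Carlo is $\hat p_{\rm MC}=e^{nH(\theta)}$ with $\theta\sim\mathrm{Dir}_\alpha$. Put

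$$\alpha_0=\sum_k\alpha_k,\qquad a=\min(1,\alpha_1,\dots,\alpha_K),\qquad \Lambda=\frac Ka\log\frac{1000(n+\alpha_0)}a .\tag{2}$$

The input consists of $\phi$, $\alpha$ and the counts. We charge one operation for a real arithmetic step, a comparison, an evaluation of $\exp$, $\log$ or $\Gamma$, or a uniform or gamma variate. The letter $C$ denotes absolute constants, which may change from line to line.

## 3 IMPORTANCE SAMPLING ESTIMATORS

### 3.1 A Centered Gamma Representation

Let $\varphi_i=(\phi_1(w_i),\dots,\phi_K(w_i))$. Set $\kappa_k=\max(0,\lfloor\alpha_k\rfloor-1)$ and $\gamma_k=\alpha_k-\kappa_k\in[a,2)$. For each $k$, append $\kappa_k$ copies of the $k$th unit vector to the list of the $\varphi_i$. The list now has $m\le n+\alpha_0$ entries, which we still call words. At most $V+K$ of them are distinct, and we evaluate sums over words by grouping equal ones.

For $x\in(0,\infty)^K$ define

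$$r_{ik}=\frac{\varphi_{ik}x_k}{\varphi_i\cdot x},\qquad b_k=x_k-\sum_{i=1}^m r_{ik}.\tag{3}$$

Each $r_i$ is a probability vector. We choose $x$ so that $b\in[1/2,2]^K$. Let $\pi$ be the joint density of independent gamma variables with shapes $\gamma_k$ and rates $b_k$. Define

$$y_i(u)=r_i\cdot u,\qquad g(y)=y-1-\log y,\qquad F(u)=\sum_i g(y_i(u))\ge0,\qquad f=e^{-F}\pi .$$

Lemma 1 below shows that

$$Z=c_0I,\qquad I=\int f,\qquad c_0=\frac{\Gamma(\alpha_0)e^{-m}}{\Gamma(\alpha_0+n)}\prod_i(\varphi_i\cdot x)\prod_k\frac{\Gamma(\gamma_k)}{\Gamma(\alpha_k)}\Big(\frac{x_k}{b_k}\Big)^{\gamma_k}.\tag{4}$$

### 3.2 Two Proposals

Both estimators divide a large box $\mathcal R$ into dyadic cells $D_s=\prod_k[2^{s_k},2^{s_k+1})$.

The *piecewise polynomial* estimator approximates $f$ by Taylor polynomials on small pieces of the cells. It adds a defensive multiple of $\pi$, in the manner of Hesterberg (1995), and normalizes to get a density $q$. It returns

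$$\hat p_{\rm PP}=c_0\,f(u)/q(u),\qquad u\sim q.\tag{5}$$

The *multiscale* estimator never lists the cells. It draws $s$ from a distribution $Q$ assembled from families of cells. It then draws $u\in D_s$ from a sub-probability density $q_s$, and independently $u'\sim\pi$. It returns

$$\hat p_{\rm MS}=c_0\left[\frac{f(u)}{Q(s)q_s(u)}+e^{-F(u')}\mathbf 1\{u'\notin\mathcal R\}\right].\tag{6}$$

With probability $1-\int q_s$ the draw of $u$ is discarded, and the first term is then zero. Appendices A.3, A.4 and A.8 specify $q$, $q_s$ and $Q$.

## 4 MEAN SQUARED ERROR (MSE) REDUCTION

We state bounds for one replication and defer the proofs to the appendix. The first result justifies the representation.

**Lemma 1** A vector $x$ with $b\in[1/2,2]^K$ can be found in $(V\Lambda)^C$ operations. For this vector, (4) holds and $e^{-\Lambda}\le I\le1$.

Our first theorem makes the relative variance as small as desired.

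**Theorem 1** Let $0<\varepsilon\le1$ and $\Lambda_\varepsilon=\Lambda+\log(1/\varepsilon)$. For every $\phi$, $\alpha$ and $w$, the estimator $\hat p_{\rm PP}$ is unbiased and
$$\mathrm{Var}(\hat p_{\rm PP})\le\varepsilon Z^2 .$$
Its setup is deterministic and takes $V^C\Lambda_\varepsilon^{CK}$ operations. A replication takes $(V\Lambda_\varepsilon)^C$ expected operations.

We can now compare with the rate $n^{-(K-1)/4}$ of Glasserman and Lee (2025), in their asymptotic regime.

**Corollary 1** Fix $\phi$, $\alpha$ and the frequencies, with $H$ not constant. For every $\beta>0$, a suitable choice of $\varepsilon$ gives
$$\frac{\mathrm{MSE}(\hat p_{\rm PP})}{\mathrm{MSE}(\hat p_{\rm MC})}=O(n^{-\beta})$$
at a total cost polylogarithmic in $n$. At total cost $O(\sqrt n)$ the ratio can be made $O(\exp(-n^{c/K}))$, where $c>0$ is absolute.

The setup in Theorem 1 involves a power of $\log n$ that grows with $K$, as does any method that visits all the cells. The second theorem avoids this.

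**Theorem 2** For every $\phi$, $\alpha$ and $w$, the estimator $\hat p_{\rm MS}$ is unbiased and
$$\mathrm{Var}(\hat p_{\rm MS})\le C^KZ^2 .$$
Its setup is deterministic and takes $(C\log\Lambda)^K(V\Lambda)^C$ operations. A replication takes $C^K(V\Lambda)^C$ expected operations.

For fixed $K$ and $\alpha$, the setup therefore depends on $n$ only through $(\log\log n)^K(\log n)^C$. When $K$ also grows, we obtain the following.

**Corollary 2** Suppose $K^{-\beta}\le\alpha_k\le K^\beta$ for all $k$, with $\beta$ fixed. An unbiased estimate of $Z$ with relative root mean squared error at most $\varepsilon\le 1$ can be computed in
$$(C_\beta\log K)^K\,n^{o(1)}\,V^C\varepsilon^{-2}$$
expected operations. The constant $C_\beta$ and the $o(1)$ term depend only on $\beta$.

Some exponential dependence on $K$ is needed. The randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur 2016; Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that $2^{\Omega(N)}$ time is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. The next result is a quantitative version of the small-parameter hardness of Sontag and Roy (2011).

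**Proposition 1** Assume randomized Gap-ETH. There are constants $\bar\alpha\in(0,1)$ and $c>0$ such that, for the prior $(\bar\alpha,\dots,\bar\alpha)$, no randomized algorithm approximates $Z$ within a factor of two, with probability $2/3$, in time $2^{cK}(nV)^{O(1)}$.

**Remark.** The theorems allow boundary maximizers, failure of strict complementarity, linearly dependent topics and $K>V$. They also allow the topics and frequencies to change with $n$. Our upper bounds count real operations, whereas Proposition 1 refers to ordinary running time. We do not analyze rounding error.

## 5 CONCLUSION

The LDA likelihood admits unbiased importance sampling with superpolynomial variance reduction and no regularity conditions. It can also be approximated at a cost that is nearly singly exponential in the number of topics. A factor $\log\log K$ remains between the exponents in Corollary 2 and Proposition 1. Our constants are large and we report no experiments, so a practical implementation is left to future work.

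## A APPENDIX

### A.1 Centering

*Proof of Lemma 1.* Let $\Psi(x)=\sum_k(x_k-\log x_k)-\sum_i\log(\varphi_i\cdot x)$. Then $b_k=1+x_k\partial_k\Psi$. The minimizer of $\Psi$ has $b=\mathbf 1$, so by (3) it lies in $[1,m+1]^K$. On this box $\Psi$ is strongly convex with modulus $(m+1)^{-2}$, and the first partial derivatives of $\Psi$ and $b$ are $O(m)$. It therefore suffices to minimize $\Psi$ to accuracy $(Km)^{-C}$. The ellipsoid method does this in $(V\Lambda)^C$ operations (Grötschel et al. 1988).

A vector of independent $\mathrm{Gamma}(\alpha_k,1)$ variables is a $\mathrm{Dir}_\alpha$ vector times an independent $\mathrm{Gamma}(\alpha_0,1)$ variable. Homogeneity gives the standard identity (see Maennel 2020)
$$Z=\frac{\Gamma(\alpha_0)}{\Gamma(\alpha_0+n)\prod_k\Gamma(\alpha_k)}\int\prod_{i=1}^m(\varphi_i\cdot t)\prod_kt_k^{\gamma_k-1}e^{-t_k}\,dt .$$
Substitute $t_k=x_ku_k$. Since $\sum_kt_k=\sum_iy_i+b\cdot u$ and $ye^{-y}=e^{-1-g(y)}$, we obtain (4).

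We have $I\le1$ because $F\ge0$. On $[1,1+m^{-1/2}]^K$ we have $F\le1/2$, and each factor of $\pi$ is at least $a/(8e^4)$. Hence $I\ge(a/(1000\sqrt m))^K\ge e^{-\Lambda}$. ∎

### A.2 Localization

Let $T$ be the least power of two that is at least $\max(T_0,\Lambda_\varepsilon)$, where $T_0$ is a large absolute constant. For Theorem 2 take $\varepsilon=1$. Then $K$, $1/a$ and $\log m$ are at most $T$, and $\varepsilon I\ge e^{-T}$. We use inequalities that hold for all large $T$ without further comment.

Index the cells by
$$\mathcal G=\{-T^3,\dots,2\log_2T-1\}^K,\qquad|\mathcal G|\le(2T^3)^K.$$
Their union is $\mathcal R=[2^{-T^3},T^2)^K$. Under $\pi$ we have $P(u_k<t)\le5t^{\gamma_k}$ and $\mathbb Ee^{u_k/4}\le4$. Thus

$$\pi(\mathcal R^c)\le K\big(5\cdot2^{-T^2}+4e^{-T^2/4}\big)\le e^{-T^2/5}.\tag{7}$$

Choose a real $K\times K$ matrix $A$ with $A^\top A=\sum_ir_ir_i^\top$. Put
$$\zeta(u)=A(u-\mathbf 1),\qquad\Omega=\{u:|\zeta(u)|\le T^4\},\qquad\delta=e^{-T^5}.$$
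Then $|\zeta|^2=\sum_i(y_i-1)^2$. Since $g(y)\ge(y-1)^2/(2\max(1,y))$,

$$f\le\delta\pi\quad\text{on }(0,4T^2)^K\setminus\Omega.\tag{8}$$

We will also use the decomposition

$$F=\tfrac12|\zeta|^2+\sum_i\rho(y_i),\qquad\rho(y)=-\log y+2y-\tfrac12y^2-\tfrac32,\qquad\rho'(y)=-\frac{(y-1)^2}y.\tag{9}$$

### A.3 Second Moment of the Piecewise Polynomial Estimator

Polynomials of high degree on geometrically graded meshes are a classical device for singular integrals (Schwab 1994). Equation (9) makes the approximation uniform over topics and documents.

*Proof of Theorem 1.* For $s\in\mathcal G$ define the norm $\|h\|_s^2=|Ah|^2+\sum_k4^{-s_k}|h_k|^2$. The quadratic $|\zeta(u)|^2+\sum_k4^{-s_k}u_k^2$ equals its minimum plus $\|u-u^s\|_s^2$, where $u^s$ is its minimizer over $\mathbb R^K$. It is at most $4T^8$ on $D_s\cap\Omega$. Skip the cell if the minimum exceeds $4T^8$.

Otherwise, in orthonormal coordinates for $\|\cdot\|_s$, take the cube of half-side $2T^4$ centered at $u^s$. It contains $D_s\cap\Omega$, and $|\zeta|\le T^5$ on it. Divide it into $T^{O(K)}$ cubes of diameter at most $T^{-12}$ and intersect these with $D_s$. Call the intersections of positive volume *pieces*. The pieces from all cells cover $\mathcal R\cap\Omega$ up to a null set.

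Fix a point $u^0$ in a piece. Let $u$ be any other point in it, and put $h=u-u^0$. Then $|h_k|\le T^{-12}u_k^0$, so $|r_i\cdot h|\le T^{-12}y_i(u^0)$. Hence $z\mapsto\log f(u^0+zh)$ is holomorphic on a neighborhood of the disk $|z|\le2$. On this disk,
$$\sum_i|y_i-1|^2\le4T^{10},\qquad |r_i\cdot h|/|y_i|\le2T^{-12}.$$
By (9) and the Cauchy–Schwarz inequality,
$$\Big|\frac{dF}{dz}\Big|\le2T^5\cdot T^{-12}+4T^{10}\cdot2T^{-12}.$$
Also $|d\log\pi/dz|\le4KT^{-10}$. Thus $|\log f(u^0+zh)-\log f(u^0)|\le1/2$ on the disk.

Let $\tilde f$ be the Taylor polynomial of $f$ at $u^0$ of total degree $\lceil\log_2(30/\varepsilon)\rceil=O(T)$. By Cauchy's estimate, its homogeneous term of degree $j$ is at most $e^{1/2}2^{-j}f(u^0)$ in absolute value on the piece, and the same bound holds for the omitted terms. Therefore $|\tilde f-f|\le\varepsilon f/10$ there.

Set $\tilde f=0$ off the pieces, and take $q$ proportional to $\tilde f+e^{-3T}\pi$. This density is positive, so (5) is unbiased. Its normalizing constant is at most $(1+\varepsilon/5)I$. By (7) and (8),
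$$\int\frac{f^2}{\tilde f+e^{-3T}\pi}\le\frac I{1-\varepsilon/10}+e^{3T}\big(e^{-T^2/5}+\delta\big)\le(1+\varepsilon/5)I .$$
Multiplying the two bounds gives $\int f^2/q\le(1+\varepsilon)I^2$.

It remains to count operations. There are $T^{O(K)}$ pieces. Each has at most $4K$ facets, so barycentric subdivision splits it into at most $(4K)^K$ simplices. Truncated power series arithmetic gives the coefficients of $\tilde f$ in $VT^{O(K)}$ operations. The Dirichlet integral formula then gives its integral over each simplex.

A replication chooses either $\pi$ or a simplex by binary search. Within a simplex it uses rejection from the uniform distribution. This takes $O(1)$ expected trials because $\tilde f/f(u^0)\in[1/2,2]$. To evaluate $\tilde f(u)$, locate the piece containing $u$ and expand $f(u^0+zh)$ in the single variable $z$. This costs $(VT)^C$. ∎

### A.4 Sampling Within a Cell

For $\nu=0,1,2$ define enlarged cells and their masses,
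$$D_s^\nu=\prod_k[2^{s_k-\nu},2^{s_k+1+\nu}),\qquad\mu_\nu(s)=\int_{D_s^\nu}f .$$

Write $N(X,Y)$ for the number of translates of $Y$ needed to cover $X$. We use Theorem 1.1 of Dadush and Vempala (2012): given a membership oracle for a convex body $\mathcal K\subset\mathbb R^K$, a deterministic algorithm finds a centered ellipsoid $E$ with $N(\mathcal K,E)N(E,\mathcal K)\le C^K$. It uses $C^K$ oracle calls and operations, up to a polynomial factor in the logarithm of the ratio of the given outer and inner radii. The tiling step below follows Dadush et al. (2011).

**Lemma 2** Let $s\in\mathcal G$ and $\nu\le1$. In $C^K(VT)^C$ operations one can construct a number $\hat\mu_\nu(s)$ within a factor $C^K$ of $\mu_\nu(s)$, and a sub-probability density $q_s$ on $D_s^\nu$ with $f\le C^K\mu_\nu(s)q_s$ there. The density can be evaluated and sampled at the same cost.

*Proof.* Let $\Psi=F+b\cdot u$, which is convex. On $D_s^\nu$, $f$ is within a factor $4^K$ of $c_se^{-\Psi}$ for an explicit constant $c_s$. In the coordinates $u_k2^{-s_k}$ the cell is a fixed cube, and $\Psi$ has Lipschitz constant $e^{O(T)}$. Use the ellipsoid method to find $u^*$ minimizing $\Psi$ over the cell to within one. Let
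$$\mathcal K=\{u\in\overline{D_s^\nu}:\Psi(u)\le\Psi(u^*)+K\}.$$
This body contains the contraction of the cell toward $u^*$ by a factor $e^{-O(T)}$. We can therefore compute its ellipsoid $E$ within the stated cost.

Tile space by translates of a centered parallelepiped inscribed in $E$ with volume at least $C^{-K}\mathrm{vol}(E)$. Starting at $u^*$, search through adjacent tiles. Accept every tile that meets $\mathcal K$, and only tiles whose concentric doubles meet $\mathcal K$. The ellipsoid method performs this test in $(VT)^C$ operations. The union $U$ of the accepted tiles satisfies $\mathcal K\subset U\subset\mathcal K+3E$. Hence
$$\mathrm{vol}(U)\le4^KN(\mathcal K,E)\,\mathrm{vol}(E)\le C^K\mathrm{vol}(\mathcal K),$$
and there are at most $C^K$ accepted tiles. Put $\hat\mu_\nu(s)=c_se^{-\Psi(u^*)}\mathrm{vol}(U)$. Integrating over $\mathcal K$ gives $\mu_\nu(s)\ge C^{-K}\hat\mu_\nu(s)$.

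For $u$ in the cell, let $j(u)$ be the least integer $j\ge1$ with $\Psi(u)\le\Psi(u^*)+jK$. By convexity, $u\in u^*+j(u)(U-u^*)$. Draw $j$ with probability $2^{-j}$, and draw $u$ uniformly from $u^*+j(U-u^*)$. Discard the draw unless $u\in D_s^\nu$ and $j(u)=j$. The resulting density is $q_s(u)=2^{-j}j^{-K}/\mathrm{vol}(U)$ with $j=j(u)$. Thus
$$f/q_s\le e\,4^K\,2^j(je^{1-j})^K\,\hat\mu_\nu(s)\le e\,4^{K+1}\hat\mu_\nu(s).$$
Integrating against $q_s$ gives $\mu_\nu(s)\le C^K\hat\mu_\nu(s)$. Both claims follow. ∎

### A.5 Sums over Difference Polytopes

A *difference polytope* is a set $P\subset[-T^3,T^3]^K$ defined by inequalities $z_j-z_k\le c_{jk}$, where $0\le j,k\le K$, $z_0=0$ and the $c_{jk}$ are integers. For a face of $P$, join $j$ and $k$ when an inequality between them is tight on the whole face. The components of this graph are the *clusters* of the face.

Exponential bounds on the number of faces are familiar in tropical convexity (Develin and Sturmfels 2004). Summation through generating functions is also standard (Barvinok 1994). We prove the version we need.

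**Lemma 3** A difference polytope has at most $16^K$ nonempty faces, which can be listed in $C^KT^C$ operations. At the same cost, for any $\lambda\in\mathbb R^K$, one can sum $2^{\lambda\cdot z}$ over its integer points and sample a point in proportion to this weight.

*Proof.* Take a spanning forest of the graph of a face and add the left sides of its inequalities. The resulting linear functional is maximized over $P$ exactly on that face. Its coefficient vector is integral, with $\ell_1$ norm at most $2K$. There are at most $2^K\binom{3K}K\le16^K$ such vectors, and linear programming recovers the face from each.

Introduce an indeterminate $X$ and put $\omega(z)=2^{\lambda\cdot z}X^{z_1+\dots+z_K}$. We compute the sum of $\omega$ over the integer points of each relatively open face, in order of dimension. Vertices are immediate. A face $\Phi$ of positive dimension has a cluster not containing $0$. Let $e$ be its indicator vector. With all sums over integer $z\in\Phi$, telescoping gives
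$$(1-\omega(e))\sum_z\omega(z)=\sum_{z:\,z-e\notin\Phi}\omega(z)-\omega(e)\sum_{z:\,z+e\notin\Phi}\omega(z).$$
Adding $\pm e$ changes each constraint by at most one and preserves those tight on $\Phi$. So whether $z\pm e$ leaves $\Phi$ depends only on which constraints are tight at $z$. Both sums on the right are therefore sums over relatively open proper faces, and are already known.

Divide by the nonzero polynomial $1-\omega(e)$, and subtract the contributions of the proper faces. All Laurent polynomials involved have exponents of size $T^{O(1)}$. At the end set $X=1$.

To sample, fix the coordinates one at a time. Each restriction is again a difference polytope. ∎

### A.6 Transport Between Cells

Tropical sampling replaces an integrand by monomials on polyhedral regions in logarithmic coordinates (Borinsky et al. 2022). Applied to each factor of the likelihood, it can lose a factor exponential in $n$. We apply the idea to the masses of the cells instead.

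Put $\eta=T^{-20}$ and $L=80\log_2T$, so that $2^{-L}=\eta^4$. Define
$$\xi_0=T^6,\qquad \xi_k=u_k,\qquad\xi_{K+k}=\zeta_k(u)\qquad(1\le k\le K).$$
Extend every scale vector $s$ by zero at the indices $0,K+1,\dots,2K$.

The relation $Au-\zeta=A\mathbf 1$ has coefficient matrix $M=[A,-\mathrm{Id}]$, of rank $K$. A *basis* is a set $B\subset\{1,\dots,2K\}$ indexing $K$ independent columns of $M$. Solving for those variables gives
$$\xi_k=\sum_{j\notin B}d_{kj}\xi_j\qquad(k\in B),$$
where $j$ ranges over $\{0,\dots,2K\}\setminus B$.

If $D_s$ meets $\Omega$, then some basis satisfies

$$|d_{kj}|2^{s_j-s_k}\le1\qquad(k\in B,\ j\notin B).\tag{10}$$

To see this, use the familiar maximum-volume choice: maximize $|\det M_B|\prod_{k\in B}2^{s_k}$. Cramer's rule gives (10) for $j\ge1$. Evaluating at a point of $D_s\cap\Omega$ then gives $|d_{k0}|2^{-s_k}T^6\le(K+1)T^4$, which settles $j=0$.

Write $s=\sigma+Lz$ with $\sigma\in\{0,\dots,L-1\}^K$ and $z$ integral. Fix $B$ and $\sigma$. The conditions (10) and $s\in\mathcal G$ are bounds on differences of coordinates of $z$. Round these bounds down to integers, and identify the indices $0,K+1,\dots,2K$ with the node $0$. We obtain a difference polytope whose integer points are exactly the solutions $z$.

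A *frame* consists of $B$, $\sigma$ and a face of this polytope. Its *cells* are the vectors $s=\sigma+Lz$ with $z$ an integer point of the relative interior of the face. We keep only frames that have cells. There are at most $(64L)^K$ frames, and every $s\in\mathcal G$ for which $D_s$ meets $\Omega$ is a cell of one of them.

Fix a frame, and let $S\subset\{1,\dots,K\}$ consist of the indices outside the cluster of $0$. Call a vector a *cluster shift* if it is constant on each cluster and zero off $S$. Any two cells of the frame differ by a cluster shift. A constraint that is not tight at an integer point has slack at least one. Since $T^22^{-L}\le\eta^3$, every cell of the frame satisfies

$$|d_{kj}|2^{s_j-s_k}\le\eta^3\ \text{ for $j,k$ in different clusters},\qquad2^{s_k}\le\eta^3\ \text{ for }k\in S.\tag{11}$$

Call $s\in\mathcal G$ *admissible* if it differs from a cell of the frame by a cluster shift and satisfies (11) with $\eta$ in place of $\eta^3$. For a set $J\subset\{1,\dots,m\}$ of words, define
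$$Y_i(s)=\sum_kr_{ik}2^{s_k},\qquad\lambda_k=\gamma_k-\mathbf 1\{k\in B\}\in(-1,2),\qquad h_J(s)=2^{\lambda\cdot s}\prod_{i\in J}Y_i(s).$$

**Lemma 4** Let $s$ and $s'$ be admissible for the same frame. Suppose that

1. for $i\in J$, both $Y_i(s)$ and $Y_i(s')$ are at most $1/8$;
2. for $i\notin J$, $r_{ik}2^{s_k}\le\eta Y_i(s)$ whenever $s_k'<s_k$.

Then, for $\nu=0,1$,

$$\mu_{\nu+1}(s')\ge2^{-1-7|J|}\,\frac{h_J(s')}{h_J(s)}\,\big(\mu_\nu(s)-\delta\big).\tag{12}$$

*Proof.* The variables $\xi_j$ with $j\notin B$ and $j\ge1$ are affine coordinates for $u$. Define an affine bijection $u\mapsto u'$ by $\xi_j'=2^{s_j'-s_j}\xi_j$ for $j\notin B$. Its Jacobian is $\prod_{1\le k\le K,\,k\notin B}2^{s_k'-s_k}$.

Let $u\in D_s^\nu\cap\Omega$, so that $|\xi_j|2^{-s_j}\le T^6$ for all $j$. For $k\in B$,
$$\xi_k'2^{-s_k'}-\xi_k2^{-s_k}=\sum_{j\notin B}d_{kj}\big(2^{s_j'-s_k'}-2^{s_j-s_k}\big)\,\xi_j2^{-s_j}.$$
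Terms with $j$ in the cluster of $k$ vanish. The others total at most $(K+1)\eta T^6\le T^{-12}$ in absolute value. Consequently
$$u'\in D_{s'}^{\nu+1},\qquad u_k'=2^{s_k'-s_k}u_k(1+e_k)\ \text{ with }|e_k|\le2T^{-12},\qquad|\zeta'-\zeta|\le T^{-11}.$$
Moreover $|u_k'-u_k|\le T^{-10}$ for every $k$, because $s_k'=s_k$ off $S$ and $u_k,u_k'\le8\eta$ on $S$. Therefore the Jacobian times $\pi(u')/\pi(u)$ equals $(1+O(T^{-1}))\,2^{\lambda\cdot(s'-s)}$.

We next compare $F(u')$ with $F(u)$ using (9). The quadratic term changes by at most $2T^{-7}$.

Let $i\notin J$. Since $y_i\ge Y_i(s)/2$ and $u_k\le4\cdot2^{s_k}$, the coordinates with $s_k'<s_k$ contribute at most $8K\eta y_i$ to $y_i$. Hence
$$y_i'\ge(1-2T^{-12})(1-8K\eta)y_i\ge e^{-T^{-10}}y_i.$$
As $\rho$ is decreasing, the formula for $\rho'$ gives
$$\rho(y_i')-\rho(y_i)\le T^{-10}\big[(y_i-1)^2+(y_i'-1)^2\big].$$
These bounds sum to at most $3T^{-2}$.

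Let $i\in J$. Then $y_i\le4Y_i(s)\le1$ and $Y_i(s')/4\le y_i'\le8Y_i(s')\le1$. On $(0,1]$ we have $y\le e^{-\rho(y)}\le e^{3/2}y$. Thus
$$e^{\rho(y_i)-\rho(y_i')}\ge2^{-7}\,Y_i(s')/Y_i(s).$$

Multiply these estimates and integrate over $D_s^\nu\cap\Omega$. By (8), the integral of $f$ over this set is at least $\mu_\nu(s)-\delta$. ∎

### A.7 Families of Cells

Lemma 4 is useful when $|J|=O(K)$. We show that this holds on the cells that matter, and that the relevant sets $J$ can be listed.

Call $s$ *heavy* if $\mu_0(s)>I/|\mathcal G|$. By (8), a heavy cell meets $\Omega$, so it belongs to a frame. Within a frame, write
$$Y_i(s)=\bar Y_i+X_i(s),\qquad X_i(s)=\sum_{k\in S}r_{ik}2^{s_k}.$$
The number $\bar Y_i$ is unchanged by cluster shifts. Say that word $i$ is *active* at $s$ if $X_i(s)\ge\eta\bar Y_i$.

**Lemma 5** At a heavy cell of a frame, fewer than $6K$ words are active, counted with multiplicity.

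*Proof.* Let $J$ be the set of active words, and let $s'=s+(L/2)\mathbf 1_S$. Since $2^{L/2}=\eta^{-2}$, (11) shows that $s'$ is admissible. For $i\in J$ we have $0<X_i(s)\le\eta^3$ and $\bar Y_i\le X_i(s)/\eta$. Hence
$$Y_i(s')\le\eta^2+\eta,\qquad Y_i(s')/Y_i(s)\ge1/(2\eta).$$
No coordinate decreases, so Lemma 4 applies. Using $\lambda_k>-1$, it gives
$$I\ge\mu_1(s')\ge\tfrac12\,\eta^{2K}(2^8\eta)^{-|J|}\big(\mu_0(s)-\delta\big).$$
If $|J|\ge6K$, then $(2^8\eta)^{-|J|}\ge\eta^{-3K}$. This implies $\mu_0(s)\le2\eta^KI+\delta\le I/|\mathcal G|$, a contradiction. ∎

For each frame and each $\ell\in\mathbb Z_{\ge0}^S$ with $\sum_k\ell_k<6K$, proceed as follows. Put $\omega_{i0}=\eta\bar Y_i$, and $\omega_{ik}=r_{ik}$ for $k\in S$. Consider the maps $\tau:\{1,\dots,m\}\to S\cup\{0\}$ that send exactly $\ell_k$ words to each $k\in S$. Find one maximizing $\prod_i\omega_{i\tau(i)}$. After grouping equal words, this is a transportation problem, solvable in $(VT)^C$ operations.

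Let $J=\tau^{-1}(S)$. Discard $\ell$ if no map has positive product, or if $\bar Y_i>\eta$ for some $i\in J$. Otherwise define the *family* $\mathcal F$ to consist of the cells of the frame that satisfy

$$r_{ik}2^{s_k}\le\eta\bar Y_i\qquad(i\notin J,\ k\in S).\tag{13}$$

Empty families are dropped.

**Lemma 6** There are at most $(CL)^K$ families. Every heavy cell lies in a family, and no cell lies in more than $C^K$ families. Any ordered pair of cells of a family satisfies the hypotheses of Lemma 4 with that family's set $J$.

*Proof.* There are at most $\binom{7K}K\le2^{7K}$ vectors $\ell$, so each $\sigma$ gives at most $C^K$ families. A cell determines its $\sigma$. This proves both counts.

Within a family, $Y_i(s)\le\eta+\eta^3$ for $i\in J$, which gives the first hypothesis of Lemma 4. The second follows from (13).

Now let $s$ be a heavy cell of a frame. Choose $\tau_s(i)$ to maximize $\omega_{ik}2^{s_k}$ over $k\in S\cup\{0\}$. Each maximum is positive, and every word sent to $S$ is active. By Lemma 5, the count vector $\ell$ of $\tau_s$ is among those tried. Let $\tau$ be the map computed for this $\ell$. The two maps have the same counts, so
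$$\prod_i\omega_{i\tau(i)}2^{s_{\tau(i)}}\ \ge\ \prod_i\omega_{i\tau_s(i)}2^{s_{\tau_s(i)}}\ =\ \prod_i\max_k\omega_{ik}2^{s_k}>0 .$$
Hence $\tau(i)$ also attains the maximum for every $i$. For $i\notin J$ this is (13). For $i\in J$ it gives $\eta\bar Y_i\le\eta^3$, so $\ell$ was not discarded. ∎

### A.8 Second Moment of the Multiscale Estimator

*Proof of Theorem 2.* In the coordinates $z$, each family is the set of integer points of a difference polytope. Indeed, the constraints tight on the face become equalities, the others are tightened by one, and (13) adds upper bounds. Use Lemma 3 to find a cell $s^*$ of each family $\mathcal F$, and Lemma 2 to compute $\hat\mu_1(s^*)$. Define
$$W_{\mathcal F}(s)=\hat\mu_1(s^*)\frac{h_J(s)}{h_J(s^*)}\mathbf 1\{s\in\mathcal F\},\qquad W=\sum_{\mathcal F}W_{\mathcal F}.$$

Apply (12) from $s$ to $s^*$ with $\nu=0$, and from $s^*$ to $s$ with $\nu=1$. Since $|s_k-s_k^*|\le2T^3$ and $|J|<6K$, we have $h_J(s)/h_J(s^*)\le2^{16T^4}$. Thus, for $s\in\mathcal F$,

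$$\mu_0(s)\le C^KW_{\mathcal F}(s)+\delta,\qquad W_{\mathcal F}(s)\le C^K\big(\mu_2(s)+2^{16T^4}\delta\big).\tag{14}$$

Each point lies in at most $5^K$ of the sets $D_s^2$, and $|\mathcal G|2^{16T^4}\delta\le I$. The second bound in (14) and the overlap bound in Lemma 6 therefore give $\sum_sW(s)\le C^KI$.

Set
$$Q(s)=\frac{W(s)}{2\sum_{s'}W(s')}+\frac1{2|\mathcal G|},$$
taking $Q$ uniform if there are no families. Then $\mu_0(s)\le C^KI\,Q(s)$ for every $s\in\mathcal G$. For heavy cells this follows from Lemma 6 and the first bound in (14). For the others it follows from the uniform term.

Take $q_s$ from Lemma 2 with $\nu=0$. The first term in the bracket of (6) has mean $\int_{\mathcal R}f$ and is bounded by $C^KI$. The second term is independent of the first and has mean $\int_{\mathcal R^c}f$. By (7), its second moment is at most $e^{-T^2/5}\le I^2$. This proves unbiasedness and the variance bound.

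For the cost, note that $\prod_{i\in J}Y_i(s)$ expands into at most $2^{7K}$ monomials in the variables $2^{s_k}$, with nonnegative coefficients. By Lemma 3, summing or sampling $W_{\mathcal F}$ takes $C^KT^C$ operations. The setup therefore takes $(CL)^K(VT)^C$ operations, where $L=O(\log\Lambda)$ and $T=O(\Lambda)$.

A replication chooses a uniform cell, or else chooses a family by binary search and samples a cell from it. It evaluates $W(s)$ using only the $C^K$ families that share the residue $\sigma$ of $s$. It then applies Lemma 2 once. The total is $C^K(VT)^C$. ∎

### A.9 MSE Reduction and the Lower Bound

*Proof of Corollary 1.* The function $\psi(t)=\log\mathbb Ee^{tH}$ is convex, so $\psi(2n)-2\psi(n)$ is nondecreasing in $n$. It is positive at $n=1$ because $H$ is not constant. Thus $\mathrm{Var}(\hat p_{\rm MC})/Z^2$ is bounded away from zero. Apply Theorem 1 with $\varepsilon=n^{-\beta}$ for the first claim. For the second, take $\varepsilon=\exp(-n^{1/(2CK)})$, with $C$ the constant of that theorem. ∎

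*Proof of Corollary 2.* Average $\lceil C^K\varepsilon^{-2}\rceil$ replications of $\hat p_{\rm MS}$. If $\log n\le K^2$, then $\log\Lambda\le C_\beta\log K$, and the bound follows. Otherwise $K<\sqrt{\log n}$ and $\log\Lambda\le C_\beta\log\log n$, so $(C\log\Lambda)^K\Lambda^C=n^{o(1)}$. ∎

*Proof of Proposition 1.* We use the linear-size, gap-preserving reductions of Papadimitriou and Yannakakis (1991). Under randomized Gap-ETH, they give constants $\Delta,\beta,c'>0$ with the following property. On graphs with $K$ vertices and maximum degree $\Delta$, the minimum vertex cover size $\tau$ cannot be estimated to within $\beta K$ in randomized time $O(2^{c'K})$.

Given such a graph, take one topic per vertex and one word per edge. Put $\phi_k(e)=1/\Delta$ if $k\in e$, and zero for the other edges. Give the remaining probability of each topic to one unobserved word. The document contains every edge once, so $n\le\Delta K/2$. Writing $(x)_j$ for the rising factorial, the Dirichlet moment formula gives
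$$\Delta^n(K\bar\alpha)_n\,Z=\sum\prod_k(\bar\alpha)_{\ell_k}.$$
The sum is over the $2^n$ assignments of edges to endpoints, and $\ell_k$ counts the edges assigned to $k$.

The vertices with $\ell_k\ge1$ form a cover, and for them $\bar\alpha\le(\bar\alpha)_{\ell_k}\le\bar\alpha\,\Delta!$. The sum therefore lies between $\bar\alpha^\tau$ and $\bar\alpha^\tau(2^{\Delta/2}\Delta!)^K$. A factor-two approximation of $Z$ determines $\tau$ to within $O_\Delta(K)/\log(1/\bar\alpha)$. This is below $\beta K$ for a sufficiently small constant $\bar\alpha$. Take any $c\in(0,c')$. ∎
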